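# The Cost of Many Players in Finite-Horizon Turn-based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common measure of distance from Nash Equilibrium is the sum, over all $N$ players, of what each could gain by deviating. Existing analyses of turn-based stochastic games treat the players one at a time, so making this sum at most $\epsilon$ multiplies their sample bounds by $N^2$. We ask what the players really cost, and answer up to logarithmic factors for learning from a simulator. With $S$ states, $A$ actions and horizon $H$, a mixed Markov profile takes $\tilde\Theta(H^4SA/\epsilon^2)$ samples. This is the single-player rate, for any number of players. A pure Markov profile takes $\tilde\Theta(H^4S(A+\min\{N,H\})/\epsilon^2)$ samples. Randomization therefore saves a factor of up to $H$, although these games always have pure equilibria. The upper bounds exploit the fact that the players' influence on the future must pass through a state that holds only $\log S$ bits.

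## KEYWORDS

Multi-agent Learning; Sample Complexity; NashConv

## 1 INTRODUCTION

In a Finite-horizon Turn-based Stochastic Game (FTSG), several players share a controlled Markov chain and one of them moves at each state. When the model is known, backward induction gives a pure Nash Equilibrium (NE). When it is estimated from samples, each player is left with some incentive to deviate.

The UBVP framework [2] controls these incentives by keeping an optimistic value for every player. Its total regret is analyzed through the sum of the players' best response distances, which we call the *total gap*. The stated bound is $N$ times the bound for a Markov Decision Process (MDP). The authors expect the same factor in refinements of their method, and leave open whether FTSGs have larger lower bounds than MDPs.

A factor of $N$ is plausible. A single badly estimated transition late in the game can mislead everyone who moves before it. We ask whether this can be avoided: **how does the number of samples needed for total gap $\epsilon$ depend on the number of players?**

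We settle the question when the learner has a simulator. Logarithmic factors are omitted below.

| Output | Samples for total gap $\epsilon$ |
|---|---|
| Per-player guarantee of [12], at accuracy $\epsilon/N$ | $N^2H^4S\sum_iA_i/\epsilon^2$ suffice |
| Pure Markov profile (Theorems 6.1, 6.3) | $H^4S(A+\min\{N,H\})/\epsilon^2$, tight |
| Mixed Markov profile (Theorems 6.2, 6.3) | $H^4SA/\epsilon^2$, tight |

Here $A_i$ counts the actions of player $i$, so $\sum_iA_i\ge A$. For pure profiles, which are the policies of [2], each of the first $H$ players costs about as much as one more action. For mixed profiles, the players are free. Both upper bounds hold for all $\epsilon\le1$, with no lower-order terms.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 isolates the obstacle and two entropy inequalities. Section 5 presents our framework, *Compensating the Mover* (CTM). Section 6 derives two algorithms and the matching lower bounds, and Section 7 discusses their scope.

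## 2 RELATED WORK

**Markov Decision Processes** With time-dependent dynamics, $\tilde O(H^4SA/\epsilon^2)$ simulator calls suffice for an $\epsilon$-optimal policy [13]. The sharp power of $H$ comes from the law of total variance [5], which concerns a single reward function. We need a version in which the reward function of interest changes at every step. Our framework also borrows backward policy construction with rollouts from [6], the propagation of bonuses as rewards from [2, 14], and the estimation of differences between policies from work such as [16].

**Stochastic games** Discounted two-player zero-sum turn-based games can be learned at the MDP rate [19]. In general-sum games, Markov coarse correlated equilibria can be learned from episodes [8], or from $\tilde O(H^4S\sum_iA_i/\epsilon^2)$ simulator calls [12]. In a turn-based game these are NEs. Recent PAC results treat reachability objectives [3] and two-player concurrent games [10]. All these guarantees concern each player separately. The total gap is widely used in experiments under the name NashConv [11], but we know of no earlier determination of its sample complexity as $N$ grows.

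**Influence and martingales** It is classical that few players can be pivotal for a common outcome when their actions are independently random [1]. Lemma 4.2 is a one-outcome form of Neyman's entropy bound on martingale variation [17], and Lemma 4.3 uses the same telescoping idea. Our regularizer is Rao's quadratic entropy [18]. Our evaluation schedule is the dyadic decomposition used in Fenwick trees [9] and private counters [7].

## 3 PROBLEM FORMULATION

### 3.1 Finite-horizon Turn-based Stochastic Games

An FTSG has $N$ players, a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$ and an initial state $s_1$. Each state $s$ has an owner $Player(s)$, whom we call the mover. Action $a$ at state $s$ and depth $h$ produces a random reward vector in $[0,1]^N$ with mean $r(s,a,h)$, and a next state with law $P(s,a,h)$. Players who own no state cannot deviate, so we assume $N\le S$.

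A *profile* $\pi$ specifies a distribution $\pi_h(\cdot|s)$ over actions for every state and depth. Thus all our profiles are Markov. A profile is *pure* if these distributions are point masses. We write $V^\pi_{i,h}(s)$ for the expected reward of player $i$ from state $s$ at depth $h$ onward.

### 3.2 Nash Equilibrium and the Total Gap

**Definition 1.** *The best response distance of player $i$ and the total gap are*
$$Bsd_i(\pi)=\max_{\pi_i'}V_{i,1}^{(\pi_i',\pi_{-i})}(s_1)-V_{i,1}^\pi(s_1),\qquad Gap(\pi)=\sum_{i=1}^NBsd_i(\pi).$$

Player $i$ faces an MDP, so allowing history-dependent deviations does not change $Bsd_i$. A profile is an NE exactly when its total gap is zero.

### 3.3 Performance Measurements

The learner knows the states, actions and owners. A *query* $(s,a,h)$ returns a fresh reward vector and next state, and queries may be adaptive. A learner is *$(\epsilon,\delta)$-correct with $K$ queries* if, on every game of the given size, it makes at most $K$ queries and returns $\pi$ with $Gap(\pi)\le\epsilon$ with probability at least $1-\delta$.

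Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 4 THE TOTAL GAP IN FTSG

### 4.1 One mistake counted many times

The following *adviser game* shows the obstacle. It has two tracks $X$ and $Y$, one guide for each track, and $k$ advisers. A fair coin places a token on a track, and the token then passes $k$ gates. At gate $j$, the guide of the current track has two choices:

- *Skip.* He earns $1/2$, and the token stays on his track.
- *Consult* adviser $j$. She names a track, the token moves there, and the guide of that track earns $1$.

The advisers care only about the final track, and one track is better by $\Delta$ for all of them. Each adviser has a single state, so her answer cannot depend on who asks. A guide's choice depends only on the gate.

**Lemma 4.1.** *A pure profile in which at least half of the advisers name the worse track has total gap at least $\min\{1,k\Delta\}/4$.*

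*Proof.* Call a guide *faithful* at a gate if he consults exactly when its adviser names his track. At gate $j$, guide $X$ earns at most $u_j$, where $u_j=1$ if the adviser names $X$ and $u_j=1/2$ otherwise. From any position on $X$, faithful play earns $u_j$ at every remaining gate. So becoming faithful never hurts guide $X$, wherever the token starts. The same holds for guide $Y$.

Suppose some guide is unfaithful, and take the first gate where this happens. With probability $1/2$ the token starts on his track and arrives at that gate on his track. He then earns $1/2$ less than the maximum there. Becoming faithful gains him at least $1/4$.

Suppose instead that both guides are faithful everywhere. Each adviser is then consulted with probability $1/2$, and changing her answer changes the final track. Each adviser who names the worse track can gain $\Delta/2$. □

A pure profile must therefore guess the better track, and a wrong guess is charged about $k$ times. In contrast, if the advisers toss fair coins and the guides always skip, the profile is an exact NE whichever track is better.

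### 4.2 Randomization limits influence

The general reason is that a randomized move which affects a later state also reveals information about that state.

**Lemma 4.2.** *Let $M_0=p>0,M_1,\dots,M_r$ be a martingale in $[0,1]$, and let $I\subseteq\{1,\dots,r\}$ be fixed. Then*
$$\sum_{j\in I}\mathbb E|M_j-M_{j-1}|\le p\sqrt{2|I|\ln(1/p)}.$$

*Proof.* Put $d_j=\mathbb E[M_j\ln M_j]-\mathbb E[M_{j-1}\ln M_{j-1}]$. These numbers are nonnegative and sum to at most $p\ln(1/p)$. The probability measures with densities $M_j/p$ and $M_{j-1}/p$ have relative entropy $d_j/p$. Pinsker's inequality gives $\mathbb E|M_j-M_{j-1}|\le\sqrt{2pd_j}$, and Cauchy–Schwarz finishes the proof. □

### 4.3 Total variance for all players at once

For one player, the squared fluctuations of the value along an episode sum to $O(H^2)$ in expectation. Taking the worst player at every step costs only a factor $\ln S$.

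**Lemma 4.3.** *Let $U_h(s)\in\mathbb R^N$ be the value vector of a profile in a game with rewards in $[0,2]^N$. For any disjoint intervals $[t_j,t_j')$ with $1\le t_j<t_j'\le H+1$,*
$$\sum_j\mathbb E\left\|U_{t_j'}(s_{t_j'})-\mathbb E[U_{t_j'}(s_{t_j'})\mid s_{t_j}]\right\|_\infty^2\le2H^2\ln S.$$
*The same holds when the inner expectation is conditioned on $(s_{t_j},a_{t_j})$.*

*Proof.* Fix an interval $[t,t')$. For $u\ge t'$, let $\mu_u$ and $\mu_u'$ be the laws of $s_u$ given $s_t$ and given $s_{t'}$, respectively. Each player's mean reward at depth $u$ is a $[0,2]$-valued function of $s_u$. Hence the norm in the statement is at most $\sum_{u=t'}^H\|\mu_u'-\mu_u\|_1$.

Write $\mathrm{Ent}$ for Shannon entropy. By Cauchy–Schwarz, Pinsker's inequality and the Markov property, the expected square of this sum is at most
$$2H\sum_{u=t'}^H\big[\mathrm{Ent}(s_u\mid s_t)-\mathrm{Ent}(s_u\mid s_{t'})\big].$$
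For fixed $u$, the quantity $\mathrm{Ent}(s_u\mid s_t)$ is nonincreasing in $t\le u$ and lies in $[0,\ln S]$. The brackets therefore sum to at most $\ln S$ over disjoint intervals. For the last claim, repeat the argument and use $\mathrm{Ent}(s_u\mid s_t,a_t)\le\mathrm{Ent}(s_u\mid s_t)$. □

## 5 COMPENSATING THE MOVER

UBVP adds a bonus to every player's value at every step. CTM gives the mover alone a fictitious payment, large enough to cover any regret about the current move. Other players receive a bonus only at occasional checkpoints.

### 5.1 CTM procedure

By appending depths with zero reward, assume that $H$ is a power of two. Fix $\epsilon,\delta\in(0,1]$ and set
$$L=\ln\frac{16NSAH^2}{\delta},\qquad n=\left\lceil\frac{C_0H^3L^5}{\epsilon^2}\right\rceil,\qquad\zeta=\frac{13H^2L^2}{n}.$$
Here $C_0$ is a sufficiently large absolute constant, and the constants $C$ below do not depend on it. Note that $1+\log_2H\le L$. CTM also takes a power of two $m\le H$, an integer $n'\ge n$, and an action rule.

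**Blocks.** For $2\le t\le H$, let $\ell(t)$ be the largest power of two that divides $t-1$ and is at most $m$. Call $t$ a *checkpoint* if $\ell(t)=m$. Blocks $[t,t+\ell(t))$ of equal length are disjoint, and no block has a checkpoint after its first depth.

Start at $t=h+1$ and iterate $t\mapsto t+\ell(t)$ until reaching a checkpoint or $H+1$. Let $\mathcal C(h)$ be the set of depths visited before stopping. The block length at least doubles between successive elements, so every $t\in\mathcal C(h)$ has $1\le t-h\le\ell(t)$. Consequently,
$$|\mathcal C(h)|\le\log_2H,\qquad|\{h:t\in\mathcal C(h)\}|\le\ell(t).\tag{1}$$

**Radii.** The *radius* of a batch of $\nu$ vectors is $2(1+\hat\sigma)\sqrt{L/\nu}$, where $\hat\sigma^2$ is the largest unbiased sample variance of a coordinate.

> **Algorithm 1: Compensating the Mover**
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, perform the following round.
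>
> 1. For each $(s,a)$, query $(s,a,h)$ a total of $n$ times. Record the empirical transition law $\hat P(s,a,h)$. Let $\hat Q_h(s,a)$ and $\alpha_h(s,a)$ be the mean and radius of the vectors $R+\hat V_{h+1}(s')$, where $(R,s')$ ranges over the answers.
> 2. For each $s$, with $i=Player(s)$, give the action rule the numbers $\hat q(a)=\hat Q_{i,h}(s,a)$ and the vectors $\phi_a$ of (2). It returns $\pi_h(\cdot|s)$ and a number $\kappa_h(s)$. Set $b_h(s)=\kappa_h(s)+2\zeta$.
> 3. If $h\ge2$, run $n'$ fresh rollouts of $\pi$ from each $(s,h)$, each for $\ell(h)$ steps. In each rollout, add up the reward vectors, credit $b_u(s_u)$ to the mover at each step $u$, and add $\hat V_{h+\ell(h)}$ at the final state. Let $\hat V_h(s)$ and $\beta_h(s)$ be the mean and radius of this batch.
> 4. If $h$ is a checkpoint, add $\beta_h(s)$ to every coordinate of $\hat V_h(s)$, for each $s$.
>
> Return $\pi$.

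From now on, $\mathbb E$ and $\hat{\mathbb E}$ refer to a fresh episode of $\pi$ under $P$ and $\hat P$, with all collected data held fixed. In step 2, $\phi_a$ has a coordinate for each $a'\in\mathcal A$ and each $(t,y)\in\mathcal C(h)\times\mathcal S$:
$$\phi_a(a')=\alpha_h(s,a)\,\mathbb I\{a'=a\},\qquad\phi_a(t,y)=\beta_t(y)\,\hat{\mathbb P}(s_t=y\mid s_h=s,a_h=a).\tag{2}$$
These quantities are available when step 2 is executed. We require the following of the action rule.

**Property 1.** *The rule returns a distribution $p$ and a number $0\le\kappa\le2\max_a\|\phi_a\|_1$ such that, whenever $\|\theta\|_\infty\le1$, the numbers $z_a=\hat q(a)-\langle\theta,\phi_a\rangle$ satisfy $\max_az_a-\sum_ap_az_a\le\kappa$.*

The blocks of each length have total length at most $H$, so the number of queries is at most
$$HSAn+HSLn'.\tag{3}$$

### 5.2 Analysis for CTM

We first show that the total gap is bounded by the total compensation.

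**Lemma 5.1.** *Let $g_{i,h}(s)\ge0$, and let $U_{i,h}$ be the value of $\pi$ under rewards $r_i+g_i$. Suppose that at every $(s,h)$, with $i=Player(s)$ and $q(a)=r_i(s,a,h)+P(s,a,h)^\top U_{i,h+1}$,*
$$\max_aq(a)-\sum_a\pi_h(a|s)q(a)\le g_{i,h}(s).$$
*Then $Gap(\pi)\le\mathbb E\sum_h\sum_ig_{i,h}(s_h)$.*

*Proof.* At a state of player $i$, the hypothesis says $U_{i,h}(s)\ge\max_aq(a)$. At any other state, $U_{i,h}(s)$ is at least the $\pi_h$-average of $r_i+P^\top U_{i,h+1}$. By backward induction, $U_i$ dominates the best response value of player $i$. Hence $Bsd_i(\pi)\le U_{i,1}(s_1)-V_{i,1}^\pi(s_1)=\mathbb E\sum_hg_{i,h}(s_h)$. □

Let $e_h(s)\in\mathbb R^N$ be the batch mean in step 3 minus its expectation given all earlier queries. We will apply Lemma 5.1 with
$$g_{i,h}(s)=b_h(s)\,\mathbb I\{i=Player(s)\}+\big(\beta_h(s)+e_{i,h}(s)\big)\,\mathbb I\{h\text{ is a checkpoint}\}.$$
With this choice, $\hat V_t=U_t$ at $t=H+1$ and, by backward induction, at every checkpoint. At any other $t\ge2$,
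$$\hat V_t(s)-U_t(s)=e_t(s)+\mathbb E\big[(\hat V_{t+\ell(t)}-U_{t+\ell(t)})(s_{t+\ell(t)})\mid s_t=s\big].$$
Iterating gives
$$\hat V_{h+1}(s)-U_{h+1}(s)=\sum_{t\in\mathcal C(h)}\mathbb E[e_t(s_t)\mid s_{h+1}=s].\tag{4}$$
Thus each decision depends on only logarithmically many rounds of evaluation error. Write $\bar\alpha_h(s)=\sum_a\pi_h(a|s)\alpha_h(s,a)$.

**Lemma 5.2.** *With probability at least $1-\delta$, the following hold simultaneously.*

*(i) For all arguments, $0\le g_{i,h}\le1$, $|\hat V_{i,h}-U_{i,h}|\le1$ and $b_h\le CHL^{3/2}/\sqrt n$.*

*(ii) In every batch, each coordinate of the mean is within the radius of its expectation. If the batch has size $\nu$ and largest true coordinate variance $\sigma^2$, its radius is at most $2(2+\sigma)\sqrt{L/\nu}\le9H\sqrt{L/\nu}$.*

*(iii) For every $f\in\{e_{1,t},\dots,e_{N,t},\beta_t,b_t,\bar\alpha_t\}$, the expectations of $f(s_t)$ under $\mathbb E$ and $\hat{\mathbb E}$ differ by at most $H\|f\|_\infty\sqrt{2L/n}$. This holds from $s_1$, and from any $(s,a,h)$ with $h<t$.*

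The proof is in Appendix A. We work on this event for the rest of the upper bound analysis.

**Lemma 5.3.** *The output of CTM satisfies*
$$Gap(\pi)\le\hat{\mathbb E}\sum_h\kappa_h(s_h)+2N\sum_{t\text{ checkpoint}}\mathbb E\beta_t(s_t)+\frac{CH^3L^2}{n}.$$

*Proof.* Fix $(s,h)$, and let $i$ and $q$ be as in Lemma 5.1. By (ii) and (4),
$$\hat q(a)-q(a)=\xi_a+\sum_{t\in\mathcal C(h)}\mathbb E[e_{i,t}(s_t)\mid s_h=s,a_h=a],\qquad|\xi_a|\le\alpha_h(s,a).$$
By (1), (ii) and (iii), replacing $\mathbb E$ by $\hat{\mathbb E}$ changes the right side by at most $L\cdot H\cdot9H\sqrt{L/n}\cdot\sqrt{2L/n}\le\zeta$. After this replacement it equals $\langle\theta,\phi_a\rangle$, where
$$\theta(a')=\xi_{a'}/\alpha_h(s,a'),\qquad\theta(t,y)=e_{i,t}(y)/\beta_t(y).$$
The vector $\theta$ is the same for all $a$, and $\|\theta\|_\infty\le1$. Property 1 therefore bounds the mover's regret with respect to $q$ by $\kappa_h(s)+2\zeta=b_h(s)\le g_{i,h}(s)$.

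Lemma 5.1 now applies. At a checkpoint $t$, each player's additional compensation is at most $2\beta_t$. By (i) and (iii),
$$\mathbb E\sum_hb_h(s_h)\le\hat{\mathbb E}\sum_h\kappa_h(s_h)+2H\zeta+CH^3L^2/n.$$
Since $2H\zeta=26H^3L^2/n$, the claim follows. □

**Lemma 5.4.** *For every block length $\ell$,*
$$\sum_{t:\ell(t)=\ell}\max\{\mathbb E\beta_t(s_t),\hat{\mathbb E}\beta_t(s_t)\}\le CL\sqrt{\frac{H^3}{\ell n'}}.$$
*Moreover, $\sum_h\hat{\mathbb E}\bar\alpha_h(s_h)\le CL\sqrt{H^3/n}$.*

*Proof.* Consider a rollout of length $\ell$ from $(s,t)$. Each player's rewards and payments sum to a number in $[0,2\ell]$, and $\hat V$ is within $1$ of $U$. So the largest standard deviation of a coordinate is at most $\ell+1+v_t(s)$, where
$$v_t(s)^2=\max_i\mathrm{Var}\big(U_{i,t+\ell}(s_{t+\ell})\mid s_t=s\big).$$
Since $n\ge2LH^3$, the error in (iii) for $f=\beta_t$ is at most $9\sqrt{HL/n'}$. By (ii), both expectations of $\beta_t(s_t)$ are therefore at most
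$$C\big(\ell+\sqrt H+\mathbb Ev_t(s_t)\big)\sqrt{L/n'}.$$
There are at most $H/\ell$ blocks of length $\ell$. Over these blocks, each of the first two terms in parentheses sums to at most $\sqrt{H^3/\ell}$. By Cauchy–Schwarz and Lemma 4.3, the third sums to at most $\sqrt{2H^3\ln S/\ell}$.

The bound for $\bar\alpha$ follows in the same way, with $\ell=1$, batch size $n$ and the last claim of Lemma 4.3. □

## 6 TWO ALGORITHMS BASED ON CTM

By (1), the error of a block of length $\ell$ affects at most $\ell$ moves. A pure rule pays for it $\ell$ times. A suitable mixed rule pays only about $\sqrt\ell$ times, which cancels the factor $1/\sqrt\ell$ in Lemma 5.4.

### 6.1 An algorithm with pure policies

Let $m$ be the smallest power of two with $m\ge\min\{N,H\}$, and let $n'=mn$. The rule plays an action $a^*$ maximizing $\hat q(a)+\|\phi_a\|_1$ and returns $\kappa=2\|\phi_{a^*}\|_1$.

**Theorem 6.1.** *(Pure profiles) For all $\epsilon,\delta\in(0,1]$, this algorithm returns a pure profile and is $(\epsilon,\delta)$-correct with*
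$$O\big(H^4S(A+\min\{N,H\})L^6/\epsilon^2\big)\text{ queries.}$$

*Proof.* Property 1 holds because, for every $a$,
$$z_a\le\hat q(a)+\|\phi_a\|_1\le\hat q(a^*)+\|\phi_{a^*}\|_1\le z_{a^*}+\kappa.$$
By (1), (2) and the tower property,
$$\hat{\mathbb E}\sum_h\kappa_h(s_h)\le2\sum_h\hat{\mathbb E}\bar\alpha_h(s_h)+2\sum_{t:\ell(t)<m}\ell(t)\,\hat{\mathbb E}\beta_t(s_t).$$
Lemma 5.4 bounds the right side by $CL\sqrt{H^3/n}\,\big(1+\sum_\ell\sqrt{\ell/m}\big)$. The sum runs over powers of two below $m$, so it is bounded by a constant.

Checkpoints exist only when $m<H$, and then $N\le m$. Their contribution to Lemma 5.3 is at most $CNL\sqrt{H^3/(m^2n)}\le CL\sqrt{H^3/n}$. Thus
$$Gap(\pi)\le CL\sqrt{H^3/n}+CH^3L^2/n\le\epsilon$$
when $C_0$ is large enough. The query count follows from (3). □

### 6.2 An algorithm with mixed policies

Let $m=H$ and $n'=n$, so there are no checkpoints. For a distribution $p$ over actions, define
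$$\rho(p)=\sum_{a,a'}p_ap_{a'}\|\phi_a-\phi_{a'}\|_1.$$
The rule returns
$$p\in\arg\max_p\Big\{\sum_ap_a\hat q(a)+\tfrac12\rho(p)\Big\},\qquad\kappa=\rho(p).\tag{5}$$
It favors mixing between actions that lead to different uncertain futures.

Problem (5) is a concave quadratic program. Indeed, a coordinate of $\phi$ with values $x_a$ contributes $2\int F(z)(1-F(z))\,dz$ to $\rho$, where $F(z)=\sum_ap_a\mathbb I\{x_a\le z\}$ is linear in $p$.

**Theorem 6.2.** *(Mixed profiles) For all $\epsilon,\delta\in(0,1]$ and any number of players, this algorithm is $(\epsilon,\delta)$-correct with*
$$O\big(H^4SAL^6/\epsilon^2\big)\text{ queries.}$$

*Proof.* At the maximizer, the derivative of the objective toward any action $a$ is nonpositive. That is,
$$\hat q(a)-\sum_{a'}p_{a'}\hat q(a')+\sum_{a'}p_{a'}\|\phi_a-\phi_{a'}\|_1\le\rho(p).$$
The left side is at least $z_a-\sum_{a'}p_{a'}z_{a'}$, which proves Property 1.

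Next we bound the expected compensation. The action coordinates of $\phi$ contribute at most $2\bar\alpha_h(s)$ to $\kappa_h(s)$. For the other coordinates, use
$$\sum_{a,a'}p_ap_{a'}|x_a-x_{a'}|\le2\sum_ap_a\Big|x_a-\sum_{a'}p_{a'}x_{a'}\Big|.$$
This gives
$$\hat{\mathbb E}\sum_h\kappa_h(s_h)\le2\sum_h\hat{\mathbb E}\bar\alpha_h(s_h)+2\sum_{t,y}\beta_t(y)D_t(y),\tag{6}$$
where
$$D_t(y)=\sum_{h:t\in\mathcal C(h)}\hat{\mathbb E}\left|\hat{\mathbb P}(s_t=y\mid s_h,a_h)-\hat{\mathbb P}(s_t=y\mid s_h)\right|.$$

Reveal $a_1,s_2,a_2,\dots$ one at a time in the empirical chain. The conditional probability of $\{s_t=y\}$ is a martingale starting at $w_y=\hat{\mathbb P}(s_t=y)$. By (1) and the Markov property, $D_t(y)$ sums the expected sizes of at most $\ell(t)$ of its increments. If $w_y=0$, then $D_t(y)=0$. Otherwise Lemma 4.2 gives
$$D_t(y)\le w_y\sqrt{2\ell(t)\ln(1/w_y)}\le\sqrt{2\ell(t)L}\,(w_y+e^{-L}).$$
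The second inequality holds because $w\sqrt{\ln(1/w)}$ increases on $(0,e^{-L}]$.

Every $\beta_t(y)$ lies between $2\sqrt{L/n}$ and $9H\sqrt{L/n}$. Since $e^L\ge16SH$, we have $e^{-L}\sum_y\beta_t(y)\le\hat{\mathbb E}\beta_t(s_t)$. Therefore
$$\sum_y\beta_t(y)D_t(y)\le2\sqrt{2\ell(t)L}\;\hat{\mathbb E}\beta_t(s_t).$$
By Lemma 5.4, each of the at most $L$ block lengths contributes at most $CL^{3/2}\sqrt{H^3/n}$ to (6). Lemma 5.3 now yields
$$Gap(\pi)\le CL^{5/2}\sqrt{H^3/n}+CH^3L^2/n\le\epsilon$$
when $C_0$ is large enough. The query count follows from (3). □

### 6.3 Matching lower bounds

**Theorem 6.3.** *Let $S\ge\max\{N,6\}$, $A\ge2$, $H\ge16$ and $0<\epsilon\le2^{-10}$. Every learner that is $(\epsilon,1/8)$-correct with $K$ queries has*
$$K\ge cH^4SA/\epsilon^2.$$
*If it always returns a pure Markov profile, then*
$$K\ge cH^4S(A+\min\{N,H\})/\epsilon^2.$$

The first inequality is the familiar MDP bound. For the second, we fill the game with about $SH/k$ copies of the adviser game, where $k$ is of order $\min\{N,H\}$. Lemma 4.1 forces a pure learner to identify the better track in most copies. Appendix B proves both inequalities.

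## 7 DISCUSSION

**Learning from episodes:** An episode can be simulated with $H$ queries, so our lower bounds apply to the online setting of [2]. Suppose an algorithm plays pure Markov profiles $\pi^1,\dots,\pi^K$ and guarantees that $\sum_jGap(\pi^j)$ has expectation at most $B$ on every game. A uniformly chosen iterate has total gap at most $8B/K$ with probability at least $7/8$. For the sizes in Theorem 6.3, it follows that
$$B\ge c\min\Big\{K,\sqrt{H^3S(A+\min\{N,H\})K}\Big\}.$$
Thus the sum through which [2] bounds its regret does have a larger lower bound than in MDPs. This conclusion does not cover regret against a fixed policy in hindsight, which can be smaller.

**Limitations:** Our upper bounds start rollouts at arbitrary states, and we do not prove matching upper bounds for episodic access. The pure lower bound uses the Markov restriction, since an adviser must give both guides the same answer. We have not optimized the logarithmic factors.

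## 8 CONCLUSIONS

We determined, up to logarithms, how many simulator calls are needed to make the sum of all deviation gains small in an FTSG. With pure Markov policies, the number of players, capped at $H$, is added to the number of actions. With mixed Markov policies, any number of players can be served at the cost of solving one MDP. Whether the same holds for online learning remains open.

## A PROOF OF LEMMA 5.2

### A.1 Failure events

Take $\nu\ge2$ i.i.d. variables in $[0,B]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ and $\hat\sigma^2$ be their sample mean and unbiased sample variance. Bernstein's inequality and [15, Theorem 10] give, with probability at least $1-4e^{-L}$,
$$|\hat\mu-\mu|\le\sigma\sqrt{2L/\nu}+BL/\nu,\qquad|\hat\sigma-\sigma|\le B\sqrt{2L/(\nu-1)}.$$
For $B=5H$ and $\nu\ge100H^2L$, these imply $|\hat\sigma-\sigma|\le1$ and $|\hat\mu-\mu|\le2(1+\hat\sigma)\sqrt{L/\nu}$. Also $\sigma\le5H/2$.

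Given all earlier queries, each batch of CTM is i.i.d. Say that a batch *fails* if its conditional law is supported in $[0,5H]^N$ and (ii) is false for it. There are at most $2SAH$ batches, so some batch fails with probability at most $8NSAHe^{-L}$.

Now fix a function $f$ in (iii), attached to depth $t$. For $u\le t$, put $F_u(s)=\mathbb E[f(s_t)\mid s_u=s]$. This function is determined by the end of round $u$, before the samples of round $u-1$ are drawn. For $u\ge2$, Hoeffding's inequality gives
$$\big|(\hat P-P)(s,a,u-1)^\top F_u\big|\le\|f\|_\infty\sqrt{2L/n}\tag{7}$$
with probability at least $1-2e^{-L}$. There are at most $(N+3)SAH^2$ such inequalities.

Altogether, the failure probability is at most $16NSAH^2e^{-L}=\delta$.

### A.2 Consequences

Assume that no batch fails and every instance of (7) holds. Replacing one transition at a time and applying (7) proves (iii).

We prove (i) and (ii) by backward induction. Put $\eta=9H\sqrt{L/n}$. For large $C_0$, we have $2L\eta+2\zeta\le1/2$. Suppose that (ii) and $0\le g\le1$ hold at all depths after $h$. For $t>h$, we then have $U_t\in[0,2H]^N$. Equations (1) and (4) give $\|\hat V_t-U_t\|_\infty\le L\eta\le1$. The estimates are nonnegative by construction, so $\hat V_t\in[0,3H]^N$.

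The batches in step 1 of round $h$ are therefore supported in $[0,5H]^N$ and satisfy (ii). Hence $\|\phi_a\|_1\le(1+\log_2H)\eta\le L\eta$. Property 1 gives
$$b_h\le2L\eta+2\zeta\le\min\{1/2,\;CHL^{3/2}/\sqrt n\}.$$
The rollouts in step 3 are thus also supported in $[0,5H]^N$ and satisfy (ii). Finally, $0\le\beta_h+e_{i,h}\le2\eta\le1/2$, so $0\le g_{i,h}\le1$. This completes the induction. □

## B PROOF OF THEOREM 6.3

In this appendix, $H$ need not be a power of two.

### B.1 A common construction

From $s_1$, play moves to one of $G$ *lanes*, chosen uniformly. Each lane consists of $T$ consecutive *cells*, giving $M=GT$ cells in total. Different cells use disjoint state–depth pairs, and all cells end by depth $1+H/4$.

At a *risky step with bias $x$*, play is absorbed with probability $1/H$ and otherwise continues in its lane. Given absorption, it enters a good state with probability $(1+x)/2$ and a bad state otherwise. The good state pays $1$ to each of a designated set of players at each of the last $H'=\lfloor H/2\rfloor$ depths. All rewards not specified are zero.

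Every route through a cell has the same number of risky steps, and a lane has at most $H/4$ of them. So cell $j$ is entered with a probability $w_j\ge3/(4G)$ that does not depend on the profile. Attribute the good state's reward to the cell where absorption occurs. Each player's payoff is then a weighted sum of payoffs from cells whose policies can be chosen separately. It follows that
$$Gap(\pi)=\sum_jw_j\,Gap_j(\pi),\tag{8}$$
where $Gap_j$ is the total gap within cell $j$.

Each cell has $D\ge2$ *options*, which are disjoint sets of risky triples $(s,a,h)$. One secret option has bias $\gamma\le1/2$, and the others have bias zero. Nothing else depends on the secrets.

**Lemma B.1.** *Suppose that a guess for each cell can be read from the learner's output, and that a wrong guess in cell $j$ implies $Gap_j\ge32\epsilon/(3T)$. If the learner is $(\epsilon,1/8)$-correct with $K$ queries, then*
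$$K\ge\frac{MDH}{256\gamma^2}.$$

*Proof.* We use the change-of-measure argument of [4]. By (8), $Gap(\pi)\le\epsilon$ permits at most $M/8$ wrong guesses. Draw the secrets independently and uniformly. The expected fraction of correct guesses is then at least $(7/8)^2>3/4$.

Put $\bar n=8K/M$. At most $M/8$ cells receive more than $\bar n$ queries. Fix a cell and all the other secrets, and abort the learner just before it would exceed $\bar n$ queries in this cell. Let $\mathbb P_d$ be the law of the run when the secret is $d$. Let $\mathbb P_0$ be its law when the cell has no bias.

One query to option $d$ contributes relative entropy $-\ln(1-\gamma^2)/(2H)\le\gamma^2/H$. If $n_d$ counts these queries, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_d)\le\mathbb E_0[n_d]\gamma^2/H,\qquad\sum_dn_d\le\bar n.$$
By Pinsker's and Jensen's inequalities,
$$\frac1D\sum_d\mathbb P_d(\text{no abort, and the guess is }d)\le\frac1D+\sqrt{\frac{\bar n\gamma^2}{2DH}}.$$
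Averaging over the cells and the other secrets gives
$$\frac34\le\frac18+\frac12+\sqrt{\frac{4K\gamma^2}{MDH}},$$
which rearranges to the claim. □

### B.2 The cost of actions

Let one designated player own every state. Use $G=S-3$ lanes with one state each, and let $T=\lfloor H/4\rfloor$. A cell is a single risky step whose options are the $A$ actions. Set $\gamma=128\epsilon/T\le1/2$.

The secret action is better than the others by $\gamma H'/(2H)\ge\gamma/6$. Guess an action to which the output gives the largest probability. If the guess is wrong, the secret action has probability at most $1/2$, so $Gap_j\ge\gamma/12=32\epsilon/(3T)$. Lemma B.1 gives
$$K\ge cGAHT^3/\epsilon^2\ge cH^4SA/\epsilon^2.$$

### B.3 The cost of players

For $N\le2$, the second inequality of the theorem follows from the first, because $A\ge2$. For $N\ge3$, set
$$k=\min\{N-2,\lfloor H/16\rfloor,\lfloor S/6\rfloor\},\qquad T=\left\lfloor\frac H{16k}\right\rfloor,\qquad\gamma=\frac{512\epsilon}{k^2T}\le\frac12.$$
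Let $G$ be the largest multiple of $k$ with $3G+3\le S$. Then $k\ge c\min\{N,H\}$, $G\ge cS$ and $kT\ge H/32$.

The players are two guides and $k$ advisers, and the good state pays the advisers. Any remaining players own no states, and any remaining states are unreachable. For each $g\in\mathbb Z_G$, there are track states $X_g$ and $Y_g$, owned by the respective guides, and a state $W_g$, owned by adviser $g\bmod k$.

A cell in lane $g$ takes $3k+1\le4k$ depths:

1. One step moves play to $X_g$ or $Y_g$ with equal probability.
2. The $k$ gates of the adviser game follow, each taking two depths. Consulting at gate $j$ leads to $W_{g+j}$, from which the adviser sends play to $X_g$ or $Y_g$. After a skip, play waits on its track during the second depth.
3. Play takes $k$ risky steps on its final track.

Surplus actions duplicate existing ones. At any depth, different lanes use different states $W$, so the time-dependent transitions are well defined. Since $k$ divides $G$, the gates of a cell belong to $k$ distinct advisers.

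The $D=2$ options of a cell are its two tracks. Each cell is thus a copy of the adviser game in which the secret track is better by
$$\Delta=\big(1-(1-1/H)^k\big)\frac{\gamma H'}2\ge\frac k{2H}\cdot\frac{\gamma H}6=\frac{k\gamma}{12}.$$
Given a pure output, guess the track named by the majority of advisers in the cell, breaking ties arbitrarily. By Lemma 4.1, a wrong guess implies
$$Gap_j\ge\frac14\min\Big\{1,\frac{k^2\gamma}{12}\Big\}=\frac{32\epsilon}{3T}.$$
Lemma B.1 gives
$$K\ge\frac{cGHk(kT)^3}{\epsilon^2}\ge\frac{cH^4S\min\{N,H\}}{\epsilon^2}.$$
A learner with pure outputs is subject to both this bound and the bound of Section B.2, and hence to half their sum. □
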